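\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Supp}{Supp}

\begin{document}

\title[How Many Consumers Can a Yogurt Get?]{How Many Consumers Can a Yogurt
Get? Demand Inversion and Two-Sided Matching via Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bonnet, Galichon, Hsieh, O'Hara and Shum showed that the utility vectors which
rationalize given market shares in a random utility model are, up to sign, the
equilibrium payoffs of the alternatives in a two-sided matching market. We give
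a shorter proof, built on one inequality: in equilibrium, the supply of an
alternative cannot exceed the mass of consumers who rank it first. Supplies and
demands both add up to one, so they coincide. The proof needs no choice
function and no conditional distribution, and it does not solve for the
consumers' payoffs. We also clarify how the support in the definition of
equilibrium must be read, and give a short proof of a necessary and sufficient
condition for all positive share vectors to be rationalizable.

\vspace{0.1cm}
\emph{Keywords:} demand inversion, nonadditive random utility, stable matching,
imperfectly transferable utility

\vspace{0.1cm}
\emph{JEL Classification:} C35, C60, C78
\end{abstract}

\maketitle

\section{Introduction}

Empirical work on discrete choice often starts from market shares and works back
to utilities. A consumer of type $\e$, drawn from a known distribution $P$,
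faces a finite set $\J_0$ of alternatives, say brands of yogurt. Brand $j$ has a
systematic utility $\delta_j$ and is worth $\U_{\e j}(\delta_j)$ to her, where
$\U$ need not be additive in $\e$ and $\delta_j$. When ties are negligible, the
demand for $j$ is
\begin{equation}\label{eq:demand}
\sigma_j(\delta)=P\big(\e:\ \U_{\e j}(\delta_j)\ge \U_{\e k}(\delta_k)
\text{ for all }k\in\J_0\big).
\end{equation}
\emph{Demand inversion} is the problem of solving $\sigma(\delta)=s$ for an
observed share vector $s$. The main theorem of Bonnet, Galichon, Hsieh, O'Hara
and Shum (2022, Theorem~1; hereafter BGHOS) says that $\delta$ is a solution
exactly when $-\delta$ is the vector of the yogurts' equilibrium payoffs in a
matching market containing a mass $s_j$ of jars of each brand.\footnote{All
references to BGHOS follow the version of November 2021, arXiv:2111.13744.} This
note is about how little is needed to prove it.

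\subsection{Contribution}

We work with the sets $A_j$ of consumers who rank $j$ first, instead of
following each consumer to her partner. This shortens two proofs.

\begin{enumerate}
\item \textbf{Equivalence.} BGHOS construct an almost surely defined choice
function $j(\e)$ and take the law of $(\e,j(\e))$ as the matching. For the
converse, they condition an equilibrium matching on $\e$, use the support of the
conditional distribution to identify the consumer's payoff, deduce that her
partner is almost surely $j(\e)$, and compare distributions. We write the
matching down as $\pi(B\times\{j\})=P(B\cap A_j)$, and replace those four steps
of the converse by
\[
s_j=\pi(A_j\times\{j\})\le P(A_j)=\sigma_j(\delta),
\]
whose two ends sum to one. The original proof is already elementary, so the
saving is modest in absolute terms: about a page becomes a few lines, and both
auxiliary objects disappear.

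\item \textbf{Existence.} The longest proof in BGHOS concerns the existence of
the equilibria in question (their Theorem~3). It uses logit smoothing, four
lemmas, and a weak limit of couplings as the smoothing vanishes. As a
supplement, we replace it by one maximization over a compact subset of $\R^{\J}$,
following a classical method. No integrability or equicontinuity is required,
and the condition obtained is also necessary.
\end{enumerate}

\subsection{Related literature}

Our argument draws on work on (1) demand inversion and (2) matching.

\textbf{Demand inversion literature.} Berry (1994) established existence and
uniqueness of the inverse of demand under smoothness and strict substitution.
Norets and Takahashi (2013) proved surjectivity for additive models whose shocks
have a density. Existence under substitutability is also the subject of Chen,
Choo, Galichon and Weber (2023). Our existence proof takes an extremal point
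among the vectors at which no brand other than the benchmark is overdemanded.
This is Perron's method as it is used in geometric optics; see Caffarelli,
Kochengin and Oliker (1999) and Guti\'errez and Huang (2014, Theorem~2.5). We
claim no novelty for that method, and no priority for the resulting criterion.

\textbf{Two-sided matching literature.} The market considered here goes back to
Shapley and Shubik (1971) and, with imperfectly transferable utility, to Demange
and Gale (1985). For additive models, Galichon and Salani\'e (2022) and Chiong,
Galichon and Shum (2016) link it to demand inversion by convex duality.
N\"oldeke and Samuelson (2018) relate stability to optimal choice without
quasilinearity, for continuous utilities on compact type spaces. In the
generality considered here, the only earlier proof we know is that of BGHOS, to
whom the recent survey of Fahli and Galichon (2026) also refers.

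Both ingredients of our proof are familiar. The bound $s_j\le P(A_j)$ is the
easy half of Hall's marriage condition, for a single brand. It is the singleton
case of the inequalities of Artstein (1983), and is used to identify models with
multiple equilibria by Ciliberto and Tamer (2009) and Galichon and Henry (2011).
The step from ordered probability vectors to equal ones appears in BGHOS
themselves, in the proof of their lattice theorem (their Theorem~2). Our
observation is that these two facts suffice for the equivalence theorem. None of
the results cited in this section is used in the proofs.

\subsection{Organization}

Section~\ref{sec:framework} sets out the model. Section~\ref{sec:equivalence}
states the equivalence theorem and treats the two meanings of the support of a
matching. Section~\ref{sec:conclusion} contains closing comments.
Appendix~\ref{app:additional} states the existence result, and the proofs follow
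in Appendix~\ref{app:proofs}.

\section{The framework}\label{sec:framework}

\subsection{Basic assumptions}

The finite set of alternatives is $\J_0=\J\cup\{0\}$, where $0\notin\J$ is a
benchmark. Types belong to a Borel probability space $(\Omega,P)$. We keep the
two assumptions of BGHOS.

\begin{assumption}[Regularity]\label{ass:reg}
For each $j\in\J_0$, the real number $\U_{\e j}(t)$ is (a) measurable in $\e$
for every $t\in\R$, and (b) continuous and increasing in $t$ for every
$\e\in\Omega$.
\end{assumption}

\begin{assumption}[No indifference]\label{ass:ties}
If $j\ne k$ and $t,t'\in\R$, then $\U_{\e j}(t)\ne\U_{\e k}(t')$ for $P$-almost
every $\e$.
\end{assumption}

For a vector $\delta$ of systematic utilities, consider the measurable sets
\[
A_j(\delta)=\big\{\e\in\Omega:\ \U_{\e j}(\delta_j)\ge\U_{\e k}(\delta_k)
\text{ for all }k\in\J_0\big\},\qquad j\in\J_0 .
\]
The demand map \eqref{eq:demand} is $\sigma_j(\delta)=P(A_j(\delta))$. These
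sets cover $\Omega$, and by Assumption~\ref{ass:ties} any two of them meet in a
null set. Therefore
\begin{equation}\label{eq:partition}
\sum_{j\in\J_0}P\big(B\cap A_j(\delta)\big)=P(B)
\qquad\text{for every measurable }B\subseteq\Omega .
\end{equation}
In particular, demands sum to one.

\subsection{Normalization}

We fix $\delta_0=0$, identify $\delta\in\R^{\J}$ with $(0,\delta)$, and write
$\tilde\sigma$ for the demand map restricted to such vectors. A \emph{share
vector} is a probability vector $s$ on $\J_0$.

\section{Equivalence of Demand Inversion and Two-Sided Matching}
\label{sec:equivalence}

The theorem compares two sets of utility vectors. The first comes from the
choice model.

\begin{definition}[Identified utility set]
The identified utility set of a share vector $s$ is
$\tilde\sigma^{-1}(s)=\{\delta\in\R^{\J}:\sigma_j(\delta)=s_j
\text{ for all }j\in\J_0\}$.
\end{definition}

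\subsection{The Equivalence Theorem}

The second comes from a market in which consumers, distributed according to $P$,
are paired with jars, distributed according to $s$. A \emph{matching} is a
probability measure on $\Omega\times\J_0$ with these two marginals, and
$\mathcal M(P,s)$ is the set of matchings. Within a pair $(\e,j)$, the consumer
requires a transfer $f_{\e j}(u)$ to attain the payoff $u$, and the jar requires
$g_{\e j}(v)$ to attain $v$. The transfer functions attached to the choice model
are
\begin{equation}\label{eq:transfers}
f_{\e j}(u)=u,\qquad g_{\e j}(v)=-\U_{\e j}(-v).
\end{equation}

\begin{definition}[Equilibrium outcome]\label{def:eq}
A triple $(\pi,u,v)$, with $u:\Omega\to\R$ measurable and $v\in\R^{\J_0}$, is an
equilibrium outcome if it has the following properties.
\begin{itemize}
\item[(a)] \emph{Marginals:} $\pi\in\mathcal M(P,s)$.
\item[(b)] \emph{No blocking:} $f_{\e j}(u_\e)+g_{\e j}(v_j)\ge0$ for every pair
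$(\e,j)$.
\item[(c)] \emph{Feasibility:} $f_{\e j}(u_\e)+g_{\e j}(v_j)=0$ on a set of
pairs that supports $\pi$, that is, on a set of $\pi$-measure one.
\end{itemize}
\end{definition}

With the transfers \eqref{eq:transfers} and $v=-\delta$, properties (b) and (c)
read
\begin{equation}\label{eq:stable}
u_\e\ge\U_{\e j}(\delta_j)\ \text{ for all }(\e,j),
\quad\text{with equality $\pi$-almost everywhere.}
\end{equation}

\begin{theorem}[Equivalence theorem of BGHOS]\label{thm:main}
Let Assumptions~\ref{ass:reg} and~\ref{ass:ties} hold, and let transfers be
given by \eqref{eq:transfers}. For any share vector $s$ and any
$\delta\in\R^{\J}$, the following are equivalent:
\begin{itemize}
\item[(i)] $\delta\in\tilde\sigma^{-1}(s)$;
\item[(ii)] $(\pi,u,-\delta)$ is an equilibrium outcome for some $\pi$ and for
$u_\e=\max_{j\in\J_0}\U_{\e j}(\delta_j)$;
\item[(iii)] $(\pi,u,-\delta)$ is an equilibrium outcome for some $\pi$ and
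some $u$.
\end{itemize}
\end{theorem}

BGHOS state the equivalence of (i) and (ii), for positive shares. We include
(iii) because their proof also allows an arbitrary $u$.

The reason behind the theorem is a head count. In equilibrium, a jar can go only
to a consumer who ranks its brand first, since she would otherwise block with
another brand. Hence no brand is in excess supply. There are as many jars as
consumers, so no brand is in excess demand either. In the other direction, if
demand equals supply, one hands each brand to the consumers who rank it first.

\subsection{Feasibility on the topological support}

BGHOS require feasibility on $\Supp(\pi)$ without defining this symbol. Their
proof treats it as the graph of the choice function, which is a set of full
measure, and Definition~\ref{def:eq} follows that use. The symbol could also
mean the \emph{topological support}, the smallest closed set of full measure.
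With continuous utilities the theorem holds in this sense too.

\begin{corollary}\label{cor:support}
In the setting of Theorem~\ref{thm:main}, suppose that $\Omega$ is a separable
metric space and that each $\U_{\e j}(\delta_j)$ is continuous in $\e$. Then the
theorem remains true when feasibility is required at every point of the
topological support of $\pi$.
\end{corollary}

Without continuity, the topological version is false. The measure-theoretic
reading is thus the one under which the theorem holds with its stated
hypotheses.

\begin{example}[A jump in tastes]
Let $P$ be uniform on $[0,1]$, let $\J=\{1\}$, and set
\[
\U_{\e0}(t)=t,\qquad \U_{\e1}(t)=t+\e+\mathbf 1\{\e\ge 1/2\}.
\]
Both assumptions hold. At $\delta_1=-1$ we have $A_0(\delta)=[0,1/2)$, so (i)
holds with $s=(1/2,1/2)$. Suppose that an equilibrium $(\pi,u,-\delta)$ were
feasible on the whole topological support $S$ of $\pi$. By no blocking, the
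compact set $C=\{\e:(\e,0)\in S\}$ would lie in $[0,1/2)$. This gives the
contradiction $1/2=\pi(C\times\{0\})\le P(C)<1/2$.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

The equivalence between demand inversion and matching is a consequence of the
accounting identity \eqref{eq:partition} at a single vector $\delta$. Its proof
uses only measurability and the absence of ties at that vector. Monotonicity and
continuity in $\delta$, and positivity of the shares, play no part in it. They
become relevant when one asks whether a solution exists, as we do in
Appendix~\ref{app:additional}.

\begin{thebibliography}{99}

\bibitem{Artstein} Artstein, Z. (1983): ``Distributions of random sets and
random selections,'' \emph{Israel Journal of Mathematics}, 46, 313--324.

\bibitem{Berry} Berry, S. (1994): ``Estimating discrete-choice models of product
differentiation,'' \emph{RAND Journal of Economics}, 25, 242--262.

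\bibitem{BGHOS} Bonnet, O., A. Galichon, Y.-W. Hsieh, K. O'Hara and M. Shum
(2022): ``Yogurts choose consumers? Estimation of random-utility models via
two-sided matching,'' \emph{Review of Economic Studies}, 89; arXiv:2111.13744.

\bibitem{CKO} Caffarelli, L., S. Kochengin and V. Oliker (1999): ``On the
numerical solution of the problem of reflector design with given far-field
scattering data,'' \emph{Contemporary Mathematics}, 226, 13--32.

\bibitem{CCGW} Chen, L., E. Choo, A. Galichon and S. Weber (2023): ``Existence
of a competitive equilibrium with substitutes, with applications to matching and
discrete choice models,'' preprint.

\bibitem{CGS} Chiong, K., A. Galichon and M. Shum (2016): ``Duality in dynamic
discrete-choice models,'' \emph{Quantitative Economics}, 7, 83--115.

\bibitem{CT} Ciliberto, F., and E. Tamer (2009): ``Market structure and multiple
equilibria in airline markets,'' \emph{Econometrica}, 77, 1791--1828.

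\bibitem{DG} Demange, G., and D. Gale (1985): ``The strategy structure of
two-sided matching markets,'' \emph{Econometrica}, 53, 873--888.

\bibitem{FG} Fahli, A., and A. Galichon (2026): ``Optimal transport in
economics,'' arXiv:2609.06277.

\bibitem{GHe} Galichon, A., and M. Henry (2011): ``Set identification in models
with multiple equilibria,'' \emph{Review of Economic Studies}, 78, 1264--1298.

\bibitem{GS} Galichon, A., and B. Salani\'e (2022): ``Cupid's invisible hand:
Social surplus and identification in matching models,'' \emph{Review of Economic
Studies}, 89, 2600--2629.

\bibitem{GHu} Guti\'errez, C., and Q. Huang (2014): ``The near field
refractor,'' \emph{Annales de l'Institut Henri Poincar\'e C}, 31;
arXiv:1307.5709.

\bibitem{NS} N\"oldeke, G., and L. Samuelson (2018): ``The implementation
duality,'' \emph{Econometrica}, 86, 1283--1324.

\bibitem{NT} Norets, A., and S. Takahashi (2013): ``On the surjectivity of the
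mapping between utilities and choice probabilities,'' \emph{Quantitative
Economics}, 4, 149--155.

\bibitem{SS} Shapley, L., and M. Shubik (1971): ``The assignment game I: The
core,'' \emph{International Journal of Game Theory}, 1, 111--130.

\end{thebibliography}

\appendix

\section{Additional theoretical results}\label{app:additional}

\subsection{Existence}

This appendix is not needed for Theorem~\ref{thm:main}. For $j\in\J$, let
\[
F_j(t)=P\big(\e:\ \U_{\e j}(t)>\U_{\e0}(0)\big)
\]
be the share that brand $j$ would win against the benchmark alone. It is a
nondecreasing function of $t$.

\begin{theorem}\label{thm:existence}
Let Assumptions~\ref{ass:reg} and~\ref{ass:ties} hold. The set
$\tilde\sigma^{-1}(s)$ is nonempty for every share vector $s$ with positive
entries if and only if
\begin{equation}\label{eq:limits}
\lim_{t\to-\infty}F_j(t)=0\quad\text{and}\quad\lim_{t\to+\infty}F_j(t)=1
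\qquad\text{for all }j\in\J .
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{eq:limits} holds whenever each $\U_{\e j}$ maps $\R$ onto $\R$.
Assumption~4 of BGHOS asks instead that $P(\U_{\e j}(t)>-a)\to0$ as
$t\to-\infty$ for some $a>0$, and that $\U_{\e j}(t)\to+\infty$ in probability
as $t\to+\infty$. This implies \eqref{eq:limits} when $\U_{\e0}(0)=0$, a
convention that their existence proof uses implicitly. Some such restriction on
the benchmark is needed. For $\e$ uniform on $[0,1]$, the utilities
$\U_{\e0}(t)=t-3$ and $\U_{\e1}(t)=\log(1+e^{t+\e})-2$ have these limits, have
negligible ties, and are bounded in $\e$ and $1$-Lipschitz in $t$. Yet with
$\delta_0=0$ nobody ever chooses the benchmark.
\end{remark}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $A_j=A_j(\delta)$. That (ii) implies (iii) is immediate.

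\underline{(i) implies (ii).} Set $\pi(B\times\{j\})=P(B\cap A_j)$. The
marginals of $\pi$ are $P$, by \eqref{eq:partition}, and $\sigma(\delta)=s$. The
measurable function $u_\e=\max_k\U_{\e k}(\delta_k)$ is at least
$\U_{\e j}(\delta_j)$, with equality when $\e\in A_j$, hence $\pi$-almost
everywhere. This is \eqref{eq:stable}.

\underline{(iii) implies (i).} By \eqref{eq:stable}, $\pi$-almost every pair
$(\e,j)$ satisfies $\U_{\e j}(\delta_j)=u_\e\ge\U_{\e k}(\delta_k)$ for all $k$,
so that $\e\in A_j$. As $\pi$ has marginals $P$ and $s$,
\[
s_j=\pi(A_j\times\{j\})\le P(A_j)=\sigma_j(\delta)
\qquad\text{for all }j\in\J_0 .
\]
Both ends sum to one over $j$, so every inequality is an equality.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:support}}

\begin{proof}
In a separable metric space the topological support has full measure, so
feasibility on it implies Definition~\ref{def:eq}(c). Conversely, in (ii) the
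function $u$ is a maximum of finitely many continuous functions. The set
$\{(\e,j):u_\e=\U_{\e j}(\delta_j)\}$ is then closed and has full measure, so it
contains the topological support.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:existence}}

\begin{proof}
Almost every consumer who ranks $j\in\J$ first strictly prefers it to $0$, and a
consumer who strictly prefers $j$ to $0$ does not rank $0$ first. Hence
\begin{equation}\label{eq:sandwich}
\sigma_j(\delta)\le F_j(\delta_j)\le1-\sigma_0(\delta).
\end{equation}

\underline{Necessity.} Apply \eqref{eq:sandwich} to solutions for share vectors
with $s_0$ close to one, and then with $s_j$ close to one. The nondecreasing
function $F_j$ takes values arbitrarily close to $0$ and to $1$, which is
\eqref{eq:limits}.

\underline{Sufficiency.} First, $\sigma$ is continuous. Indeed, let
$\delta^n\to\delta$. Almost every consumer has a strictly best alternative at
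$\delta$, and it is still strictly best at $\delta^n$ for large $n$. Dominated
convergence gives $\sigma(\delta^n)\to\sigma(\delta)$.

Given $s$ with positive entries, use \eqref{eq:limits} to choose
$\underline\delta\in\R^{\J}$ with $F_j(\underline\delta_j)\le s_j$ for all
$j\in\J$, and consider the closed set
\[
K=\big\{\delta\in\R^{\J}:\ \delta_j\ge\underline\delta_j\text{ and }
\sigma_j(\delta)\le s_j\text{ for all }j\in\J\big\}.
\]
By \eqref{eq:sandwich}, $K$ contains $\underline\delta$, and each $\delta\in K$
satisfies
\[
F_j(\delta_j)\le\sum_{k\in\J}\sigma_k(\delta)\le1-s_0<1 .
\]
By \eqref{eq:limits}, $K$ is therefore bounded. Let $\delta$ maximize
$\sum_{j\in\J}\delta_j$ on the compact set $K$.

Suppose that $\sigma_j(\delta)<s_j$ for some $j\in\J$. A small increase in
$\delta_j$ preserves this inequality, by continuity, and can only shrink the
sets $A_k(\delta)$ for $k\ne j$. The new vector lies in $K$, contradicting
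maximality. Thus $\sigma_j(\delta)=s_j$ for all $j\in\J$, and also for $j=0$
because both vectors sum to one.
\end{proof}

\end{document}
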